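# The Filtering Algorithm for $k$-Means Clustering: A Simpler Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The filtering algorithm carries out a stage of Lloyd's $k$-means heuristic by passing candidate centers down a tree built on the data. Kanungo, Mount, Netanyahu, Piatko, Silverman and Wu bounded the expected number of nodes it visits when $n$ points in $\mathbf{R}^d$ are drawn from $k$ distributions with cluster separation $\rho$, the points are stored in a balanced box-decomposition tree, and the centers are $\delta$-close to the cluster means for some $\delta<1$. Under the same assumptions we give a short, self-contained proof of the bound $O(2^dk\log n+dn/(\rho^2(1-\delta)^2))$. For every fixed $\delta$ this implies their theorem and removes one of its three terms. The proof needs neither a packing lemma nor a summation over cell sizes. We also show that the factor $(1-\delta)^{-2}$, which does not appear in the original statement, cannot be avoided.

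## 1 Introduction

The $k$-means problem asks for $k$ *centers* in $\mathbf{R}^d$ that minimize the average, over $n$ given points, of the squared distance to the nearest center. Lloyd's heuristic [10] works in stages, each of which assigns the points to their nearest centers and moves each center to the centroid of its points. The *filtering algorithm* speeds up the assignment by storing the data in a tree and assigning whole subtrees at once. Versions of it were found independently by Alsabti, Ranka and Singh [1], Pelleg and Moore [11], and Kanungo et al. [7, 8].

Kanungo et al. explained its efficiency on clustered data. In the setting recalled in Sections 2 and 3, their main theorem [8, Theorem 1] states that if the centers are $\delta$-close to the cluster means for some $\delta<1$, then for any $0<\epsilon<1-\delta$ the expected number of visited nodes is $O(F)$, where

$$F=k\left(\frac{c\sqrt d}{\epsilon}\right)^d+2^dk\log n+\frac{dn}{\rho^2(1-\epsilon)^2}. \tag{1}$$

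Here $c$ is a constant and $\rho$ measures the separation of the clusters. Their proof places a ball around each center and counts three kinds of cells. Cells that miss the balls are charged to outlying points by Chebyshev's inequality. Large cells that meet a ball are counted with a packing lemma of Arya et al. [3]. Small cells that meet a ball require the packing lemma again, together with Arya and Mount's analysis of approximate range searching [2]. We know of no other proof. Later work on tree-based $k$-means, such as that of Curtin [5] and of Lang and Schubert [9], concerns different algorithms.

In this paper we replace each ball by a cube so small that every cell which meets it, and at which the algorithm recurses, is wider than the cube in all directions. The case of small cells then disappears. The remaining cells near the cube are pierced by $2^{d+1}$ fixed points, so there are at most that many on each level of the tree. Using so small a cube costs a factor of $d$ in the number of outlying points. That factor is already present in (1), where it comes from applying Chebyshev's inequality one coordinate at a time, and we recover it by applying Markov's inequality to the squared distance.

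The idea of charging distant cells to outlying points is taken from [8]. The fact that a box meeting a narrower cube contains one of the cube's corners is folklore. See Chudnovsky, Spirkl and Zerbib [4] for piercing arguments based on corners, and de Berg et al. [6] for the related notion of guarding sets.

Section 2 describes the tree and the algorithm. Section 3 proves our bound and deduces (1) for every fixed $\delta<1$. Section 4 shows that $\delta$ must indeed be regarded as fixed in (1): the hidden constant necessarily grows like $(1-\delta)^{-2}$, which is the dependence our proof gives.

## 2 The Filtering Algorithm

As in the analysis of [8], the data are stored in a *balanced box-decomposition tree*, or *BBD-tree* [3]. We recall its definition.

A *box* is a product of $d$ closed intervals of positive length. A *cell* is either a box $B$, or the closure of $B\setminus I$ for a box $I\subsetneq B$. We call $B$ the *outer box* and $I$ the *inner box*. Every node of the tree has a cell and stores some data points lying in it, and the root stores them all. A node with at most one point is a leaf. Any other node has two children, which partition its points and divide its cell into two cells with disjoint interiors. For absolute constants $\alpha\ge1$ and $b\ge 1$, the tree satisfies three conditions.

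* *Fatness.* The longest side of an outer box is at most $\alpha$ times its shortest side.
* *Stickiness.* In each coordinate, each of the two gaps between a cell's inner and outer boxes is either zero or at least the width of the inner box in that coordinate.
* *Balance.* A descendant $b$ levels below a node stores at most $2/3$ of that node's points.

For completeness we recall how the standard construction [2, 3] meets these conditions, although our proof does not depend on it. It uses the boxes obtained from a bounding hypercube by repeated halving along the axes in cyclic order. These are fat, and nested ones are sticky. Given a cell with $m\ge2$ distinct points, start at its outer box and keep moving into the fuller half, stopping at the first box $D$ with at most $2m/3$ of the points. It has more than $m/3$ of them. If there is no inner box, or if $D$ contains it, cut out $D$. Otherwise cut out the smallest box of the family containing both $D$ and $I$, halve it, and cut $D$ out of its half, skipping any step that would create an empty cell. Within three levels every cell has at most $2m/3$ points.

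The algorithm begins by *visiting* the root with all $k$ centers as candidates. At a leaf it assigns the point, if there is one, to the nearest candidate. At an internal node with cell $C$ and outer box $B$ it does the following.

1. Find the candidate $z^*$ nearest to the midpoint of $B$.
2. Discard each candidate $z\ne z^*$ such that no point of $C$ is strictly closer to $z$ than to $z^*$.
3. If only $z^*$ remains, assign all the node's points to it, using their precomputed number and sum. Otherwise *expand* the node, that is, visit both children with the remaining candidates.

An implementation may test $B$ in place of $C$ in Step 2. Everything below holds for both versions.

## 3 Data Sensitive Analysis

Each of the $n\ge2$ data points is drawn from one of $k\ge2$ distributions in $\mathbf{R}^d$, with distinct means $\mu_1,\dots,\mu_k$. The *dispersion* $\sigma_i$ of the $i$th distribution is the square root of the trace of its covariance matrix, so a point $X$ drawn from it satisfies $E|X-\mu_i|^2=\sigma_i^2$. Following [8], put

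$$r_{\min}=\frac12\min_{i\ne j}|\mu_i-\mu_j|,\qquad \sigma_{\max}=\max_i\sigma_i,\qquad \rho=\frac{r_{\min}}{\sigma_{\max}},$$

and call $\rho$ the *cluster separation*. A set of $k$ centers is *$\delta$-close* to the means if every mean is within distance $\delta r_{\min}$ of a center, and conversely. When $\delta<1$ no center can serve two means, so we may number the centers $z_1,\dots,z_k$ with $|z_i-\mu_i|\le\delta r_{\min}$.

We use two lemmas. The first records what we need from balance, and the second provides the piercing points.

**Lemma 1** *The internal nodes of a BBD-tree on $n$ points occupy at most $h=b\log_{3/2}n$ levels. For any set $M$ of data points, at most $b|M|$ internal nodes store only points of $M$.*

**Proof**: An internal node at depth $t$ stores at least $2$ and at most $n(2/3)^{\lfloor t/b\rfloor}$ points, which gives the first claim. The point sets of internal nodes have at least two elements and are pairwise nested or disjoint, so at most $|M|$ different ones lie in $M$. Nodes with the same set lie on one downward path, and by balance there are at most $b$ of them. □

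**Lemma 2** *Let $C$ be a cell of a BBD-tree that meets the open cube $Q=\mu+(-a,a)^d$, and suppose that all sides of its outer box are longer than $8a$. Then the interior of $C$ contains one of the $2^{d+1}$ points $\mu+as$ and $\mu+4as$, where $s\in\{-1,1\}^d$.*

**Proof**: Take $\mu=0$. For $t\ge a$, an interval longer than $2t$ has a point outside $[-t,t]$. If it also meets $(-a,a)$, its interior therefore contains $[a,t]$ or $[-t,-a]$.

Apply this observation with $t=4a$ to each side of the outer box $B$. We obtain a sign vector $s$ such that both $as$ and $4as$ are interior to $B$. We are done unless there is an inner box $I$ containing both points, in which case every side of $I$ has length at least $3a$.

The cell $C$ is then a union of boxes, one for each nonzero gap: the part of $B$ between the hyperplane of a facet of $I$ and the corresponding facet of $B$. By stickiness, all sides of these boxes have length at least $3a$. One of them meets $Q$, and the observation with $t=a$ puts a point of $\{-a,a\}^d$ in its interior. □

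We can now state the main result.

**Theorem 1** *Let $n$ points in $\mathbf{R}^d$ be drawn from $k$ distributions with cluster separation $\rho$ and stored in a BBD-tree. Let the $k$ centers be $\delta$-close to the means, where $0\le\delta<1$. Then the expected number of nodes that the filtering algorithm visits is*

$$O\left(2^dk\log n+\frac{dn}{\rho^2(1-\delta)^2}\right),$$

*where the hidden constant depends only on the tree constants $\alpha$ and $b$.*

Since $1\le(1-\epsilon)^{-2}$, the expression in Theorem 1 is at most $(1-\delta)^{-2}$ times the sum of the last two terms of (1). The theorem of Kanungo et al. follows, and its first term is not needed.

**Corollary 1** *Under the hypotheses of Theorem 1, for every $0<\epsilon<1-\delta$ and every $c\ge0$, the expected number of visited nodes is at most $KF$, where $K=O((1-\delta)^{-2})$ is independent of $n$, $k$, $d$, $\rho$ and $\epsilon$.*

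**Proof of Theorem 1**: Write $r=r_{\min}$, and set

$$a=\frac{(1-\delta)r}{9\alpha\sqrt d},\qquad Q_i=\mu_i+(-a,a)^d .$$

We claim that if the cell $C$ of an expanded node meets $Q_i$, then all sides of its outer box $B$ are longer than $8a$. Suppose not. By fatness, every side of $B$ has length at most $8\alpha a$, so every $y\in B$ satisfies $|y-\mu_i|<(8\alpha+1)a\sqrt d\le(1-\delta)r$. Hence, for all $j\ne i$,

$$|y-z_i|<(1-\delta)r+\delta r=r\qquad\text{and}\qquad |y-z_j|>2r-(1-\delta)r-\delta r=r .$$

Thus $z_i$ is the unique nearest center throughout $B$. It was not discarded at any ancestor, because each ancestor's cell contains $C$. So Step 1 selects $z_i$, Step 2 discards all other candidates, and the node is not expanded. This contradiction proves the claim.

By the claim and Lemma 2, the cell of every expanded node that meets one of the $k$ cubes has one of $2^{d+1}k$ fixed points in its interior. Cells on the same level have disjoint interiors, so there are at most $2^{d+1}kh$ such nodes.

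Every other expanded node stores only points of $M$, the set of data points outside all the cubes. By Lemma 1 there are at most $b|M|$ of these nodes. The visited nodes are the root and the children of expanded nodes, so their number is at most

$$1+2^{d+2}kh+2b|M|. \tag{2}$$

Finally, a point $X$ from the $i$th distribution lies in $M$ only if $|X-\mu_i|^2\ge a^2$. By Markov's inequality this has probability at most $\sigma_i^2/a^2$. Therefore

$$E|M|\le\frac{n\sigma_{\max}^2}{a^2}=\frac{81\alpha^2dn}{\rho^2(1-\delta)^2},$$

and taking the expectation of (2) gives the theorem. □

## 4 Dependence on $\delta$

The statement in [8] does not say whether its hidden constant may depend on $\delta$. The proof there takes a point outside the ball of radius $(1-\epsilon-\delta)r_{\min}$ about $z_i$ to be at distance at least $(1-\epsilon)r_{\min}$ from $\mu_i$, whereas the triangle inequality gives only $(1-\epsilon-2\delta)r_{\min}$. The following example shows that no constant independent of $\delta$ is possible, and that the order of $K$ in Corollary 1 is optimal.

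**Theorem 2** *Fix $1/2\le\delta<1$, $0<\epsilon<1-\delta$, $c\ge0$, and any method of building BBD-trees. Suppose that the expected number of visited nodes is at most $KF$ for all instances with $d=k=2$ that satisfy the hypotheses of Theorem 1. Then $K\ge 3/(512(1-\delta)^2)$.*

**Proof**: Let $\eta=1-\delta$, $e=(1,1)/\sqrt2$ and $f=(1,-1)/\sqrt2$. Take means $\mu_1=0$ and $\mu_2=2e$, so that $r_{\min}=1$. The centers $z_i=\mu_i-\delta e$ are $\delta$-close, and their bisector is the line $H=\{x:x\cdot e=\eta\}$.

For even $n$, draw $n/2$ independent points from each of the distributions $\mu_i+\eta(Se+Uf)$, where $S$ and $U$ are independent and uniform on $\{-1,1\}$ and $[-1,1]$, respectively. Then $\rho^{-2}=4\eta^2/3$. The points are almost surely distinct, and the expected number of them on $H$ is $n/4$.

Since $H$ has slope $-1$, a box containing two points of $H$ has points strictly on both sides of $H$. A planar cell is a union of at most four boxes. So if a node stores five points of $H$, neither center is discarded at that node or at any ancestor, and the node is expanded. The nodes that are visited but not expanded partition the data, and each stores at most four points of $H$. Their expected number is therefore at least $n/16$.

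Since $\epsilon<1/2$, we have $F\le 32\eta^2n/3+o(n)$. Letting $n\to\infty$ in $n/16\le KF$ completes the proof. □

## 5 Concluding Remarks

For BBD-trees and centers that are $\delta$-close to the means, the analysis of the filtering algorithm reduces to one inequality, (2), and a second-moment estimate. Inequality (2) is deterministic, and its value does not depend on which $\delta$-close centers are used. Theorem 1 therefore needs no independence among the points, and it remains valid when the centers are computed from the data, as they are in Lloyd's algorithm, provided they are $\delta$-close.

Balance was used only through Lemma 1. The proof thus applies equally to any fat, sticky tree of depth $O(\log n)$ in which every leaf stores a point, since distinct nodes then store distinct sets. It does not cover ordinary kd-trees, whose cells may be arbitrarily thin, and neither does the analysis in [8]. It would be interesting to obtain a comparable bound for the sliding-midpoint kd-trees used in the experiments of that paper.
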